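\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ba}{\bar\alpha}
\newcommand{\one}{\mathbf 1}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Sharp sparsity thresholds for the randomly initialized subgradient method in rank-one robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nonzero entries a signal $u\in\R^n$ needs for the randomly initialized subgradient method to recover it by minimizing $\frac12\|xx^\top-uu^\top\|_1$. Although this objective has no spurious local minima, the answer depends strongly on the law of the initialization. Let $s$ be the number of nonzero entries. For Gaussian initialization there is a sharp transition at $s=c_*n/\log n$, where $c_*=T^2/2\approx0.645$ and $T$ is the blow-up time of $y'=e^{ty}$, $y(0)=0$. Below it, with high probability, the iterates converge to the saddle point at the origin, at every initialization scale. Above it, with high probability, a small initialization and inverse-polynomially small step sizes lead to $\pm u$. For a small uniform initialization on a cube, the transition moves to $s\asymp\sqrt n$, and the recovery probability is $1-e^{-s^2/n}+o(1)$. Finally, a small initialization by slightly perturbed random signs recovers signals of every sparsity.
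\end{abstract}

\section{Introduction}
Robust principal component analysis (robust PCA) fits a low-rank matrix to data in a way that tolerates gross errors \cite{CLMW}. One approach minimizes an entrywise $\ell_1$ loss over the factors of the matrix \cite{KK}. The basic test case for its global theory is the rank-one symmetric objective
\begin{equation}\label{eq:f}
f(x):=\frac12\|xx^\top-uu^\top\|_1=\frac12\sum_{i,j=1}^n|x_ix_j-u_iu_j|,
\end{equation}
whose global minima are $\pm u$. A \emph{subgradient sequence} with step sizes $(\alpha_k)_{k\in\mathbb N}$ is any solution of
\[
x_{k+1}\in x_k-\alpha_k\partial f(x_k),\qquad k\in\mathbb N,
\]
where $\partial f$ is the Clarke subdifferential. Without prior information on $u$, one starts from $x_0=\tau g$ for a scale $\tau>0$ and a random vector $g$. We compare three choices.

\begin{example}[Gaussian initialization]\label{ex:gauss}
The entries of $g$ are independent standard Gaussian variables.
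\end{example}
\begin{example}[Uniform initialization]\label{ex:unif}
The entries of $g$ are independent and uniform on $[-1,1]$.
\end{example}
\begin{example}[Flat initialization]\label{ex:flat}
The entries of $g$ are independent and uniform on $\{t:1-\frac1{8n}\le|t|\le1\}$. Thus $g$ is a slightly perturbed vector of random signs.
\end{example}

All three laws have densities. For a smooth objective they would be equally good at avoiding strict saddle points, since gradient descent with small steps reaches those only from a null set \cite{Lee}. The objective \eqref{eq:f} also looks benign. Its critical points are $\pm u$ and the points of
\begin{equation}\label{eq:A}
A:=\{x\in\R^n:\langle\sgn(u),x\rangle=0,\ |x_i|\le|u_i|\text{ for all }i\},
\end{equation}
and for $u\neq0$ no point of $A$ is a local minimum \cite{JOZLS,JL} or even second-order stationary \cite{GS}. Guan and So conjectured that the subgradient method finds a global minimum from any absolutely continuous initialization \cite[Conjecture 4.5]{GS}.

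Cai, Lai and Li \cite[Corollary 3.3]{CLL} proved this, for small step sizes of order $1/k$, when $u$ has no zero entry. They also found an obstruction: if $u_1=0$, then the wedge $\{x:|x_i|<|x_1|/(n+1)\text{ for all }i\ne1\}$ is attracted to the origin \cite[Proposition 3.2]{CLL}. This wedge has Gaussian measure at most $n^{-(n-1)/2}$, so one might expect the obstruction to be harmless in high dimension. We therefore ask:
\begin{center}
How many nonzero entries must $u$ have for a \emph{typical} random initialization to recover it?\\
Does the answer depend on the law of the initialization?
\end{center}

To our knowledge, this question has not been considered, and \cite{CLL} is the closest work. The landscape analysis of nonnegative rank-one robust PCA in \cite{FS} assumes that the signal has no zero entry. The guarantees of \cite{GLM} allow outliers and higher rank, but they are local. Avoidance theorems for perturbed subgradient methods \cite{BHS,DDJ} concern active strict saddles, and their hypotheses can fail for \eqref{eq:f} \cite{GS}. On the negative side, \cite{Li} constructs a planar function for which a nonminimizing critical point attracts an open set of initial points. In $\ell_1$ nonnegative matrix factorization, sparse data are known to favor zero solutions of the scalar subproblems \cite{SDVG}. None of these works determines the probability that a random initialization is attracted to a saddle point in high dimension.

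Our first contribution is a sharp threshold for Gaussian initialization (Theorem \ref{thm:gauss}). If $u$ has fewer than about $0.645\,n/\log n$ nonzero entries, then the basin of the origin has Gaussian measure $1-o(1)$. If it has more, then small initializations recover $u$ with high probability, even when almost all entries of $u$ vanish. Our second contribution shows that this threshold is caused by the Gaussian law. It drops to order $\sqrt n$ for uniform initialization (Theorem \ref{thm:unif}) and disappears for flat initialization (Theorem \ref{thm:flat}). The last result gives a version of the conjecture of \cite{GS} that holds for every signal. All statements concern the discrete method, with explicit bounds on the step sizes and arbitrary choices of subgradients.

\subsection{Notations}
Let $\mathbb N:=\{0,1,2,\dots\}$ and $t_+:=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and $x_{k,i}$ is the $i$-th entry of $x_k$. The indicator vector of a set $S$ is $\one_S$. The function $\sgn$ vanishes at zero, whereas the set-valued map $\sign$ equals $[-1,1]$ there. For a signal $u\ne0$ we put
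\[
s:=|\supp(u)|,\qquad \rho:=s/n,\qquad u_{\min}:=\min\{|u_i|:u_i\ne0\}.
\]
Logarithms are natural, and $\dtv$ is the total variation distance. In asymptotic statements, $n\to\infty$, the signal and the step sizes may depend on $n$, and ``with high probability'' means with probability tending to one. Sets of initial points defined by a quantifier over subgradient sequences are analytic or coanalytic, hence Lebesgue measurable.

\section{Collapse and recovery under Gaussian initialization}
We distinguish two mutually exclusive outcomes.

\begin{definition}
Fix $\ba>0$. Step sizes are \emph{admissible} if $0<\alpha_k\le\ba$ for all $k$ and $\sum_k\alpha_k=\infty$. A point $x_0$ is \emph{collapsing} if every subgradient sequence from $x_0$ with admissible step sizes satisfies
\[
\|x_{k+1}\|_\infty\le(1-\alpha_k/2)\|x_k\|_\infty\qquad\text{for all }k,
\]
and so converges to $0$. It is \emph{recovering} if every subgradient sequence from $x_0$ with admissible, nonincreasing step sizes tending to zero converges to $u$ or to $-u$.
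\end{definition}

The origin is not a local minimum, because $f(tu)=(1-t^2)f(0)$ for $|t|\le1$. Let $y:[0,T)\to\R$ be the maximal solution of
\begin{equation}\label{eq:ode}
y'(t)=e^{ty(t)},\qquad y(0)=0,
\end{equation}
and set $c_*:=T^2/2$. Comparison with $y'=e^y$ on either side of $t=1$ gives $1\le T\le1+1/e$. Numerical integration gives $T\approx1.136$ and $c_*\approx0.645$; these two values are not used in the proofs.

\begin{theorem}\label{thm:gauss}
Let $g$ be as in Example \ref{ex:gauss}, and let $c>0$ be a constant.
\begin{enumerate}
\item[(a)] Suppose that $c<c_*$, $s\le cn/\log n$, and $n\ba\to0$. Then, with high probability, $\tau g$ is collapsing for every $\tau>0$.
\item[(b)] Suppose that $c>c_*$, $s\ge cn/\log n$, and $\ba\le n^{-3}$. Then, with high probability, $\tau g$ is recovering for every $0<\tau<u_{\min}/(4\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{sec:collapse} and \ref{sec:recovery}. The following heuristic explains the constant. Near the origin, the method acts like soft thresholding. When the entries outside the support of $u$ have been shrunk by $b$, those inside have been shrunk by a smaller amount $b-D(b)$. The lag $D$ grows at a rate equal to the share of $\|x\|_1$ carried by the support. Gaussian tails make this share about $\rho e^{bD}$, so $D'\approx\rho e^{bD}$, which blows up at $b=T/\sqrt\rho$. The support takes over if this happens before all its entries are erased, at $b\approx\sqrt{2\log n}$.

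Part (a) holds for all scales at once, so it covers every rotationally invariant initialization. Its step size condition is mild, since constant steps larger than $2/n$ can make the method diverge. The phenomenon is also visible without exact zeros. The graph of $(x,u)\mapsto\partial f(x)$ is closed, so for fixed step sizes a collapsing point is carried arbitrarily close to the origin under all sufficiently small perturbations of $u$. Finally, at the cost of a factor of two, collapse does not depend on the rank of the data or on corruptions inside its support. This is proved in Appendix \ref{app:general}.

\begin{proposition}\label{prop:general}
The conclusion of Theorem \ref{thm:gauss}(a) holds for $x\mapsto\frac12\|xx^\top-M\|_1$ if $c<c_*$, $n\ba\to0$, and $M$ is any symmetric matrix with at most $cn/(2\log n)$ nonzero rows.
\end{proposition}

\section{From Gaussian to flat initializations}
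The heuristic above suggests that collapse is driven by the few largest entries of $x_0$. Bounded laws indeed behave much better. For the uniform law we obtain the whole transition profile.

\begin{theorem}\label{thm:unif}
Let $g$ be as in Example \ref{ex:unif}, and suppose that $s^2/n\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $n\ba\to0$, then with probability at least $e^{-\lambda}-o(1)$, the point $\tau g$ is collapsing for every $\tau>0$.
\item[(b)] If $\ba\le n^{-4}$, then with probability at least $1-e^{-\lambda}-o(1)$, the point $\tau g$ is recovering for every $0<\tau<u_{\min}/2$.
\end{enumerate}
\end{theorem}

The two bounds add up to $1-o(1)$, so both are asymptotically exact. If the magnitudes of the entries are nearly equal, there is no threshold at all.

\begin{theorem}\label{thm:flat}
Let $g$ be as in Example \ref{ex:flat}, and let $u\ne0$ and $\ba>0$ be arbitrary. Outside an event of probability at most $25600\,n^4\ba$, which depends on $u$ only through $\sgn(u)$, the point $\tau g$ is recovering for every $0<\tau<u_{\min}/2$.
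\end{theorem}

These theorems are proved in Sections \ref{sec:unif} and \ref{sec:flat}. Taking a union bound over the sign patterns and letting $\ba\to0$, we find that one initial direction serves all signals.

\begin{corollary}
For almost every $g\in\R^n$ with $1-\frac1{8n}\le|g_i|\le1$ for all $i$, there exists $\ba>0$ such that $\tau g$ is recovering for every $u\ne0$ and every $0<\tau<u_{\min}/2$.
\end{corollary}

We have not optimized the powers of $n$ in the step size bounds, and we do not determine the thresholds at intermediate scales $\tau$. Some restriction on the scale is necessary for recovery, as the next result shows. Its proof is in Appendix \ref{app:large}.

\begin{proposition}\label{prop:large}
Let $g$ be as in any of Examples \ref{ex:gauss}--\ref{ex:flat}. Fix $u$ and admissible step sizes with $\ba\le1/(40n)$. With probability at least $1-s/n$, for all sufficiently large $\tau$, every subgradient sequence from $\tau g$ converges to $0$.
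\end{proposition}

\section{Proofs of main results}
Changing the sign of a coordinate in both $x$ and $u$ preserves subgradient sequences and the three laws, so we assume $u\ge0$. Dividing $x$ and $u$ by $\tau$ preserves subgradient sequences and their step sizes, so we take $x_0=g$. Throughout, the step sizes are admissible and $n\ba\le1/8$.

Let $S\supset\supp(u)$. In the collapse proofs we may enlarge $S$, and then $s$ stands for $|S|$ and $\rho$ for $|S|/n$. In the recovery proofs, $S=\supp(u)$. Given a subgradient sequence $x_{k+1}=x_k-\alpha_kv_k$, define
\[
p_k^\pm:=\sum_{i\in S}(\pm x_{k,i})_+,\qquad z_k:=\sum_{j\notin S}|x_{k,j}|,\qquad \ell_k:=\|x_k\|_1=p_k^++p_k^-+z_k,
\]
\[
b_k:=\sum_{m<k}\alpha_m\ell_m,\qquad a_k^\pm:=\sum_{m<k}\alpha_m(\ell_m-2p_m^\pm).
\]
The initial point enters through the nonincreasing $n$-Lipschitz functions
\[
P_\pm(a):=\sum_{i\in S}(\pm x_{0,i}-a)_+,\qquad Z(a):=\sum_{j\notin S}(|x_{0,j}|-a)_+,\qquad L(a):=\sum_{j=1}^n(|x_{0,j}|-a)_+.
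\]
A statement containing $\pm$ is meant for each sign.

\subsection{Proof of Theorem \ref{thm:gauss}(a)}\label{sec:collapse}
The first lemma makes the comparison with soft thresholding precise. Entries that reach zero keep oscillating around it, and part (iii) controls these oscillations.

\begin{lemma}\label{lem:step}
Put $r_{k,i}^\pm:=\ell_k-2p_k^\pm$ for $i\in S$ and $r_{k,i}^\pm:=\ell_k$ for $i\notin S$.
\begin{enumerate}
\item[(i)] We have $|x_{k,i}-x_{0,i}|\le b_k$, $\ell_k\ge L(b_k)$, $z_k\ge Z(b_k)$, and $\ell_{k+1}\ge(1-n\alpha_k)\ell_k$.
\item[(ii)] We have $\pm x_{k+1,i}\le\max\{\pm x_{k,i}-\alpha_kr_{k,i}^\pm,\ \alpha_k\ell_k\}$.
\item[(iii)] If $r_{k,i}^\pm\ge\ell_k/2$ and $\pm x_{k,i}\le\max\{t,2\ba\ell_k\}$ for some $t\in\R$, then
\[
\pm x_{k+1,i}\le\max\{t-\alpha_kr_{k,i}^\pm,\ 2\ba\ell_{k+1}\}.
\]
In particular, $|x_{k,j}|\le\max\{|x_{0,j}|-b_k,2\ba\ell_k\}$ for all $k$ and $j\notin S$.
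\item[(iv)] If $S=\supp(u)$ and $\|x_k\|_\infty<u_{\min}$, then for $i\in S$,
\[
v_{k,i}\in p_k^--p_k^++z_k\sign(x_{k,i}),\qquad\pm x_{k+1,i}\ge\pm x_{k,i}-\alpha_k(\ell_k-2p_k^\pm).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By the chain rule (see \cite[Section 3]{GS}),
\begin{equation}\label{eq:subdiff}
\partial f(x)=\{Gx:G=G^\top,\ G_{ij}\in\sign(x_ix_j-u_iu_j)\}.
\end{equation}
Hence $|v_{k,i}|\le\ell_k$, which gives (i), and also (ii) when $\pm x_{k,i}\le0$. Suppose that $\pm x_{k,i}>0$, and write $v_k=Gx_k$. Then $\pm G_{ij}x_{k,j}=|x_{k,j}|$ unless $i,j\in S$ and $\pm x_{k,j}>0$. The exceptional terms are at least $-|x_{k,j}|$. Thus $\pm v_{k,i}\ge r_{k,i}^\pm$, which proves (ii).

By (i), $2\ba\ell_{k+1}\ge2\ba\ell_k-\alpha_k\ell_k/4$. Under the hypothesis of (iii), this is at least both $2\ba\ell_k-\alpha_kr_{k,i}^\pm$ and $\alpha_k\ell_k$. So (iii) follows from (ii). In (iv), we have $G_{ij}=-1$ for $j\in S$ and $G_{ij}\in\sign(x_{k,i}x_{k,j})$ for $j\notin S$. This gives the formula for $v_{k,i}$, and the inequality follows from it.
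\end{proof}

An upper barrier for the lag now certifies collapse. The criterion does not involve the nonzero values of $u$, so it applies to all scales at once.

\begin{lemma}\label{lem:collapse}
Let $\phi:[0,\infty)\to[4s\ba,1/2]$ be nondecreasing, and let $D(b):=\int_0^b\phi$. If
\begin{equation}\label{eq:collapse}
2P_\pm(b-D(b))\le(\phi(b)-4s\ba)L(b)\qquad\text{for all }b\ge0,
\end{equation}
then $x_0$ is collapsing.
\end{lemma}
\begin{proof}
We show by induction that
\[
\pm x_{k,i}\le\max\{\pm x_{0,i}-b_k+D(b_k),\ 2\ba\ell_k\}\qquad\text{for all }i\in S.
\]
This is clear for $k=0$. If it holds at $k$, then \eqref{eq:collapse} and $L(b_k)\le\ell_k$ give
\[
2p_k^\pm\le2P_\pm(b_k-D(b_k))+4s\ba\ell_k\le\phi(b_k)\ell_k.
\]
Thus $r_{k,i}^\pm\ge\ell_k/2$. Since $\phi$ is nondecreasing, we also have $\alpha_kr_{k,i}^\pm\ge\int_{b_k}^{b_{k+1}}(1-\phi)$. Lemma \ref{lem:step}(iii) completes the induction.

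We now know that $r_{k,i}^\pm\ge\ell_k/2$ for all $k$ and $i$. Lemma \ref{lem:step}(ii) and $\|x_k\|_\infty\le\ell_k\le n\|x_k\|_\infty$ yield
\[
\|x_{k+1}\|_\infty\le\max\{\|x_k\|_\infty-\alpha_k\ell_k/2,\ \alpha_k\ell_k\}\le(1-\alpha_k/2)\|x_k\|_\infty.\qedhere
\]
\end{proof}

For the Gaussian or the uniform law, write $F(t):=\Prob(g_1>t)$ and $\Psi(a):=\int_a^\infty F$. The next lemma is an integrated form of classical ratio bounds for empirical distributions \cite{Dan,Wel}. Appendix \ref{app:emp} contains a proof.

\begin{lemma}\label{lem:emp}
For either law, let $\Psi_m(a):=\frac1m\sum_{i=1}^m(g_i-a)_+$.
\begin{enumerate}
\item[(i)] For $\omega\ge1$, we have $\Psi_m\le\omega\Psi$ on $\R$ with probability at least $1-1/\omega$.
\item[(ii)] If $m$ and $\beta$ vary so that $mF(\beta)\to\infty$, then $\sup_{a\le\beta}|\Psi_m(a)/\Psi(a)-1|\to0$ in probability.
\end{enumerate}
\end{lemma}

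By symmetry, the lemma applies to $P_\pm/s$. It also applies to each of the two sums in $L(b)=\sum_j(g_j-b)_++\sum_j(-g_j-b)_+$, where $b\ge0$.

In the Gaussian case, $F(b)$ and $\Psi(b)$ equal $(2\pi)^{-1/2}e^{-b^2/2}\int_0^\infty t^je^{-bt-t^2/2}\,dt$ for $j=0$ and $j=1$, respectively. The integral is of order $b^{-j-1}$ as $b\to\infty$. Its logarithm is convex and decreasing in $b$, with slope at least $-2$ at $b=0$. Therefore
\begin{equation}\label{eq:ratio}
e^{bd-d^2/2}\le\frac{H(b-d)}{H(b)}\le e^{bd+2d}\qquad\text{for }0\le d\le b,\quad H\in\{F,\Psi\}.
\end{equation}
For $\gamma>0$, put $D_\gamma(b):=\sqrt\gamma\,y(\sqrt\gamma\,b)$. By \eqref{eq:ode},
\begin{equation}\label{eq:Dgamma}
D_\gamma'(b)=\gamma e^{bD_\gamma(b)}\qquad\text{for }0\le b<T/\sqrt\gamma.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(a)]
Enlarge $S$ so that $s=\lfloor cn/\log n\rfloor$. Fix $c'\in(c,c_*)$, and put $\gamma:=c'/\log n$ and $B:=\sqrt{2\log n}$. Since $\sqrt\gamma B=\sqrt{2c'}<T$, we have $D_\gamma=O(B^{-1})$ and $D_\gamma'=O(B^{-2})$ on $[0,B]$. Define
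\[
\phi:=D_\gamma'\ \text{ on }[0,B-1],\qquad\phi:=1/B\ \text{ on }(B-1,\infty).
\]
Note that $4s\ba=o(\rho)$. For large $n$, the function $\phi$ is thus nondecreasing with values in $[4s\ba,1/2]$, and $D=O(B^{-1})$ on $[0,B]$.

Let $\beta$ solve $nF(\beta)=B$. Since $nF(B)\to0$ and $sF(B-1)\asymp e^B/B^3$, we have $B-1<\beta<B$ for large $n$. By Lemma \ref{lem:emp}, with high probability,
\[
L=(2+o(1))n\Psi\ \text{ on }[0,\beta],\qquad P_\pm=(1+o(1))s\Psi\ \text{ on }[0,B-1],\qquad P_\pm\le\sqrt B\,s\Psi\ \text{ on }\R.
\]
Also, $2sF(\beta-D(\beta))=O(\rho B)=o(1)$ by \eqref{eq:ratio}. Hence $P_\pm(\beta-D(\beta))=0$ with high probability.

We check \eqref{eq:collapse} on these events. For $b\le B-1$, \eqref{eq:ratio} and \eqref{eq:Dgamma} give
\[
\frac{2P_\pm(b-D(b))}{L(b)}+4s\ba\le(1+o(1))\rho e^{bD(b)}\le\gamma e^{bD(b)}=\phi(b).
\]
For $B-1<b\le\beta$, the left side is $O(\sqrt B\rho)=O(B^{-3/2})$, which is less than $1/B$. For $b>\beta$, we have $P_\pm(b-D(b))=0$ because $b-D(b)$ is increasing. Lemma \ref{lem:collapse} applies.
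\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}(b)}\label{sec:recovery}
In the next three lemmas, $S=\supp(u)$, and $R>0$ satisfies
\[
\|x_0\|_\infty\le R<u_{\min}/2.
\]
We put $\eta:=2n^2\ba R$ and call a subgradient sequence \emph{confined} if $\|x_k\|_\infty\le2R$ for all $k$. The first lemma reduces recovery to excluding confined sequences. It uses the following known fact \cite[Theorem 7(iv)]{BPR}: for a locally Lipschitz semialgebraic function and nonsummable step sizes decreasing to zero, every accumulation point of a bounded subgradient sequence is critical.

\begin{lemma}\label{lem:escape}
If a subgradient sequence is not confined, and its step sizes are nonincreasing and tend to zero, then it converges to $u$ or to $-u$.
\end{lemma}
\begin{proof}
Let $K$ be the first index with $\|x_K\|_\infty>2R$. For $k<K$ we have $\alpha_k\ell_k\le R/4$. By Lemma \ref{lem:step}(ii), $|x_{K,j}|\le R$ for $j\notin S$. Since $f$ is even, we may assume that some entry of $x_K$ in $S$ exceeds $2R$.

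Let $i,j\in S$ and $k<K$. By Lemma \ref{lem:step}(iv), we have $|v_{k,i}-v_{k,j}|\le2z_k$, and $x_{k,i}>x_{k,j}$ implies $v_{k,i}\ge v_{k,j}$. Thus
\[
x_{k+1,i}-x_{k+1,j}\le\max\{x_{k,i}-x_{k,j},\ R/2\}.
\]
It follows that $x_{K,i}-x_{K,j}\le2R$, so all entries of $x_K$ in $S$ are positive. Moreover, $b_K>R$ by Lemma \ref{lem:step}(i).

We claim that for all $k\ge K$,
\[
|x_{k,j}|\le2\ba\ell_k\quad(j\notin S),\qquad -x_{k,i}\le2\ba\ell_k\quad(i\in S).
\]
The first bound follows from Lemma \ref{lem:step}(iii) and $b_k>R$. The second holds at $K$. If it holds at $k$, then $p_k^-+z_k\le\ell_k/4$, and Lemma \ref{lem:step}(iii) with $t=0$ gives it at $k+1$. This proves the claim, and shows that $p_k^+\ge3\ell_k/4$ for $k\ge K$.

Let $k\ge K$. If $\|x_k\|_\infty<u_{\min}$, then $p_{k+1}^+\ge p_k^+$ by Lemma \ref{lem:step}(iv). Otherwise $\ell_k>2R$, and $p_{k+1}^+\ge\frac34\cdot\frac78\ell_k>R$. Hence $p_k^+>R$ and $\langle\one_S,x_k\rangle\ge\ell_k/2>R/2$ for all $k\ge K$.

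Finally, \eqref{eq:subdiff} gives $\langle v_k,x_k\rangle\ge\ell_k^2-2\|u\|_1^2$ and $\|v_k\|^2\le n\ell_k^2$. Therefore
\[
\|x_{k+1}\|^2\le(1-\alpha_k)\|x_k\|^2+4\alpha_k\|u\|_1^2,
\]
and the sequence is bounded. Its accumulation points are critical and satisfy $\langle\one_S,x\rangle>0$. The critical set is $A\cup\{\pm u\}$ \cite[Theorem 3.1]{GS}, so by \eqref{eq:A} the only such point is $u$.
\end{proof}

A confined sequence is described by $b_k$, $a_k^+$ and $a_k^-$, up to an error that does not grow with $k$.

\begin{lemma}\label{lem:confined}
Every confined sequence satisfies $b_{k+1}-b_k\le\eta/n$ and
\begin{gather}
Z(b_k)\le z_k\le Z(b_k)+\eta,\label{eq:z}\\
|p_k^+-p_k^-|\le Z(b_k)+\eta,\label{eq:sigma}\\
P_\pm(a_k^\pm)\le p_k^\pm\le P_\pm(a_k^\pm)+2\eta.\label{eq:p}
\end{gather}
\end{lemma}
\begin{proof}
We have $\alpha_k\ell_k\le2n\ba R=\eta/n$. By Lemma \ref{lem:step}(ii), $|x_{k,j}|\le\max\{|x_{0,j}|-b_k,\eta/n\}$ for $j\notin S$. Together with Lemma \ref{lem:step}(i), this gives \eqref{eq:z}.

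Let $\sigma_k:=p_k^+-p_k^-=\langle\one_S,x_k\rangle$. Summing Lemma \ref{lem:step}(iv) over $S$ gives
\begin{equation}\label{eq:growth}
\sigma_{k+1}-\sigma_k\ge s(a_k^+-a_{k+1}^+)=s\alpha_k(\sigma_k-z_k).
\end{equation}
Suppose that $\sigma_m=Z(b_m)+\eta+\epsilon$ with $\epsilon>0$. By \eqref{eq:z} and induction, $\sigma_{k+1}\ge\sigma_k+\alpha_k\epsilon$ for all $k\ge m$. Then $\sigma_k\to\infty$, contradicting confinement. The same argument applies to $-\sigma_k$, which proves \eqref{eq:sigma}.

The lower bound in \eqref{eq:p} follows by iterating Lemma \ref{lem:step}(iv). For the upper bound, it suffices to treat the plus sign. Let $m$ maximize $a_m^+$ over $\{0,\dots,k\}$. We claim that $a_m^+-a_k^+\le\eta/s$. This is clear if $m=k$. If $m<k$, then $a_{m+1}^+\le a_m^+$, so $\sigma_m\ge z_m\ge Z(b_k)$. By \eqref{eq:growth} and \eqref{eq:sigma}, we get $s(a_m^+-a_k^+)\le\sigma_k-\sigma_m\le\eta$, as claimed. Iterating Lemma \ref{lem:step}(ii) now gives
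\[
x_{k,i}\le\max\{x_{0,i}-a_k^+,\ \eta/n+\eta/s\}\qquad(i\in S).
\]
Summing positive parts finishes the proof.
\end{proof}

Call a confined sequence \emph{$\mu$-persistent} if $\ell_k\ge\mu$ whenever $b_k\le R$. In such a sequence the support outlives the other entries, but its positive and negative parts stay in balance. Let $E_\mu\subset[-R,R]^n$ be the set of initial points of $\mu$-persistent confined sequences, over all admissible step sizes. By \eqref{eq:subdiff}, this set is the same for all $u\ge0$ with support $S$ and $u_{\min}>2R$.

We show that $E_\mu$ is thin in the direction $\one_S$. With $b$ as the time variable, $(a^+,a^-)$ approximately solves a planar competitive system, to which we adapt the usual comparison argument \cite{Smi}. The passage from monotonicity to small probability is in the spirit of Erd\H{o}s's antichain argument \cite{Erd}.

\begin{lemma}\label{lem:thin}
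Let $16\eta<\mu\le R$ and $h_0:=100\eta R/\mu$. For any random vector $g$ with a density,
\[
\Prob(g\in E_\mu)\le\dtv(g,\ g+h_0\one_S).
\]
\end{lemma}
\begin{proof}
Consider a $\mu$-persistent confined sequence. Since the step sizes are nonsummable, $b_k$ eventually exceeds $R$. Let $a^\pm:[0,R]\to\R$ be the piecewise affine interpolation of the points $(b_k,a_k^\pm)$. Put
\[
\pi^\pm(b):=P_\pm(a^\pm(b)),\qquad\Lambda:=\pi^++\pi^-+Z.
\]
On $[b_k,b_{k+1})\cap[0,R]$, the slope of $a^\pm$ is $1-2p_k^\pm/\ell_k\in[-1,1]$. On this interval, Lemma \ref{lem:confined} and the Lipschitz bounds give $|\pi^\pm-p_k^\pm|\le3\eta$ and $|\Lambda-\ell_k|\le8\eta$. Hence $\Lambda>8\eta$ and $|\pi^\pm/\Lambda-p_k^\pm/\ell_k|\le11\eta/\mu$. Consequently,
\begin{equation}\label{eq:planar}
\left|(a^\pm)'-1+\frac{2\pi^\pm}{\Lambda}\right|\le\frac{22\eta}{\mu}\qquad\text{a.e. on }[0,R].
\end{equation}
Since $Z(R)=0$, the bound \eqref{eq:sigma} and the inequality $\Lambda(R)>8\eta$ also give
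\begin{equation}\label{eq:end}
|\pi^+(R)-\pi^-(R)|\le8\eta,\qquad\pi^+(R)>0.
\end{equation}

Suppose that a second $\mu$-persistent confined sequence starts at $x_0+h\one_S$, with $h\ge h_0$. Mark its quantities with tildes. It has the same function $Z$, and $\tilde\pi^\pm=P_\pm(\tilde a^\pm\mp h)$. Let
\[
\Delta:=\max\{\tilde a^+-a^+,\ a^--\tilde a^-\}.
\]
Wherever $\Delta\le h/2$, we have $\tilde\pi^+\ge\pi^+$ and $\tilde\pi^-\le\pi^-$. There, $\tilde\pi^+/\tilde\Lambda\ge\pi^+/\Lambda$ and $\tilde\pi^-/\tilde\Lambda\le\pi^-/\Lambda$. By \eqref{eq:planar}, both functions in the maximum then have derivative at most $44\eta/\mu$. Since $\Delta(0)=0$ and $44\eta R/\mu<h/2$, the function $\Delta$ never reaches $h/2$ on $[0,R]$. Using $\pi^+(R)>0$, we obtain
\[
\tilde\pi^+(R)\ge P_+(a^+(R)-h/2)\ge\pi^+(R)+h/2,\qquad\tilde\pi^-(R)\le\pi^-(R).
\]
Thus $\tilde\pi^+(R)-\tilde\pi^-(R)\ge h/2-8\eta\ge42\eta$, which contradicts \eqref{eq:end} for the second sequence.

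Hence $E_\mu$ and $E_\mu+h\one_S$ are disjoint for all $h\ge h_0$. The set $U:=\bigcup_{t\ge0}(E_\mu+t\one_S)$ therefore contains the disjoint sets $E_\mu$ and $U+h_0\one_S$. It follows that $\Prob(g\in E_\mu)\le\Prob(g\in U)-\Prob(g-h_0\one_S\in U)$.
\end{proof}

All three recovery proofs use these lemmas in the same way. Suppose that $g\in[-R,R]^n\setminus E_\mu$ and that every confined sequence from $g$ is $\mu$-persistent. Then there is no confined sequence from $g$, and $g$ is recovering by Lemma \ref{lem:escape}.

\begin{proof}[Proof of Theorem \ref{thm:gauss}(b)]
Take $R:=2\sqrt{\log n}$ and $\mu:=1$. After rescaling, $R<u_{\min}/2$, and $\|g\|_\infty\le R$ with high probability. We have $\eta=o(1)$ and $h_0=O(\log n/n)$. By Lemma \ref{lem:thin}, $\Prob(g\in E_1)\le h_0\sqrt s=o(1)$. It remains to show that, with high probability, all confined sequences from $g$ are $1$-persistent.

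\emph{Step 1: a convex lower bound.} Fix $c'\in(c_*,c)$ and $\epsilon\in(0,1/2)$ with $(1-\epsilon)^3c>c'$. Put
\[
\gamma:=\frac{c'}{\log n},\qquad\beta:=\frac T{\sqrt\gamma}+2,\qquad W(a):=2(1-\epsilon)s\,(\Psi(a)-\Psi(\beta))_+.
\]
The function $W$ is convex and nonincreasing. Both $sF(\beta)$ and $s\Psi(\beta)$ are at least $n^{1-c_*/c'-o(1)}$, which tends to infinity. By Lemma \ref{lem:emp}, with high probability,
\[
W\le2P_\pm\ \text{ on }\R,\qquad Z+2\eta\le L+2\eta\le(2+o(1))n\Psi\ \text{ on }[0,\beta].
\]
We work on this event. By \eqref{eq:ratio}, $\Psi(\beta)=o(\Psi(\beta-1))$. For large $n$, we therefore have $W(\beta-1)\ge1$ and
\begin{equation}\label{eq:WZ}
\frac{W(b-d)}{Z(b)+2\eta}\ge\frac{\gamma}{(1-\epsilon)^2}\,e^{bd-d^2/2}\qquad\text{for }0\le d\le b\le\beta-1.
\end{equation}

\emph{Step 2: a lower barrier for the lag.} Let $\beta_1<T/\sqrt\gamma$ solve $D_\gamma'(\beta_1)=\epsilon$, and let $\beta_2:=\beta_1+1$. For large $n$, we have $\beta_2<\beta-1<R$. Since $y'(\sqrt\gamma\beta_1)=\epsilon/\gamma\to\infty$, we have $\sqrt\gamma\beta_1\to T$. By \eqref{eq:Dgamma}, $D_\gamma(\beta_1)=\log(\epsilon/\gamma)/\beta_1\to0$. Define $D(b):=\int_0^b\phi$, where
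\[
\phi:=D_\gamma'\ \text{ on }[0,\beta_1],\qquad\phi:=\epsilon\ \text{ on }(\beta_1,\beta_2],\qquad\phi:=1-\frac{\epsilon}{2R}\ \text{ on }(\beta_2,R].
\]
The function $b-D(b)$ is increasing, and it is at most $\beta_2-\epsilon/2$ on $[0,R]$. We claim that for large $n$,
\begin{equation}\label{eq:barrier}
\frac{\phi(b)}{1-\phi(b)}\le\frac{W(b-D(b))}{Z(b)+2\eta}\qquad\text{for }0\le b\le R.
\end{equation}
On $[0,\beta_1]$, this follows from \eqref{eq:Dgamma} and \eqref{eq:WZ}, because $\phi\le\epsilon$ and $e^{-D^2/2}\ge1-\epsilon$. On $[\beta_1,\beta_2]$, the left side is constant, while the lower bound in \eqref{eq:WZ} with $d=D(b)$ increases. On $(\beta_2,R]$, monotonicity of $W$ and $Z$ shows that the right side is at least
\[
\frac{W(\beta_2-\epsilon/2)}{Z(\beta_2)+2\eta}\ge\gamma e^{\epsilon\beta_2/2-1}.
\]
This exceeds $2R/\epsilon$ for large $n$, since $\beta_2\asymp\sqrt{\log n}$. The claim follows.

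\emph{Step 3: persistence.} For a confined sequence, put $a_k:=(a_k^++a_k^-)/2=\sum_{m<k}\alpha_mz_m$. By \eqref{eq:p} and convexity,
\[
p_k^++p_k^-\ge\tfrac12\bigl(W(a_k^+)+W(a_k^-)\bigr)\ge W(a_k).
\]
We show by induction that $a_k\le b_k-D(b_k)$ whenever $b_k\le R$. This holds at $k=0$. Suppose that it holds at $k$ and that $b_{k+1}\le R$. For $b\in[b_k,b_{k+1}]$, we have $p_k^++p_k^-\ge W(b-D(b))$, and $z_k\le Z(b)+2\eta$ by Lemma \ref{lem:confined}. So \eqref{eq:barrier} gives $z_k/\ell_k\le1-\phi(b)$. Hence
\[
a_{k+1}-a_k=(b_{k+1}-b_k)\frac{z_k}{\ell_k}\le\int_{b_k}^{b_{k+1}}(1-\phi),
\]
which completes the induction. Thus $\ell_k\ge W(\beta-1)\ge1$ whenever $b_k\le R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}\label{sec:unif}
Here $F(a)=(1-a)/2$ and $\Psi(a)=(1-a)^2/4$ on $[-1,1]$. Let $\zeta:=1-\max_{i\in S}|g_i|$. For each fixed $t\in(0,1)$, and for each fixed $t>0$ when $\lambda<\infty$,
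\begin{equation}\label{eq:birthday}
\Prob(\zeta\ge t\rho)=(1-t\rho)_+^s\to e^{-t\lambda}.
\end{equation}
We will see that the outcome is decided by comparing $\zeta$ with $\rho$.

\emph{Part (a).} There is nothing to prove if $\lambda=\infty$. The case $\lambda=0$ follows by enlarging $S$ so that $s^2/n$ has an arbitrarily small positive limit. Let $0<\lambda<\infty$, fix $\epsilon\in(0,1/3)$, and define
\[
\phi:=(1+\epsilon)\rho\ \text{ on }[0,1-\sqrt\rho],\qquad\phi:=\epsilon\sqrt\rho\ \text{ on }(1-\sqrt\rho,\infty).
\]
For large $n$, this function is nondecreasing with values in $[4s\ba,1/2]$, and $D\le(1+2\epsilon)\rho\le2\rho$ on $[0,1]$. Since $s\sqrt\rho\to\infty$ and $n\rho\to\infty$, Lemma \ref{lem:emp} gives, with high probability,
\[
L=(2+o(1))n\Psi\ \text{ on }[0,1-\epsilon\rho],\qquad P_\pm=(1+o(1))s\Psi\ \text{ on }[0,1-\sqrt\rho],
\]
and $P_\pm\le\rho^{-1/4}s\Psi$ on $\R$. Consequently,
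\[
\frac{2P_\pm(b-D(b))}{L(b)}\le
\begin{cases}
(1+o(1))\,\rho\,(1+2\sqrt\rho)^2,&0\le b\le1-\sqrt\rho,\\
(1+o(1))\,\rho^{3/4}(1+2/\epsilon)^2,&1-\sqrt\rho<b\le1-\epsilon\rho.
\end{cases}
\]
For large $n$, both bounds are below $\phi(b)-4s\ba$. For $b>1-\epsilon\rho$, we have $b-D(b)\ge1-(1+3\epsilon)\rho$, so $P_\pm(b-D(b))=0$ provided that $\zeta\ge(1+3\epsilon)\rho$. By \eqref{eq:birthday}, Lemma \ref{lem:collapse} applies with probability at least $e^{-(1+3\epsilon)\lambda}-o(1)$. Let $\epsilon\to0$.

\emph{Part (b).} Take $R:=1$. A confined sequence satisfies $\ell_k\le2n$ and $p_k^\pm\ge P_\pm(a_k^\pm)\ge P_\pm(b_k)$. Fix a sign, and suppose that $2p_k^\pm/\ell_k\ge\psi(b_k)$ for all $k$, where $\psi:[0,\infty)\to[0,1]$ is nonincreasing. Then $a_k^\pm\le\int_0^{b_k}(1-\psi)$, so
\begin{equation}\label{eq:lag}
\ell_k\ge P_\pm\left(1-\int_0^1\psi\right)\qquad\text{whenever }b_k\le1.
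\end{equation}

There is nothing to prove if $\lambda=0$. Let $0<\lambda<\infty$ and fix $\epsilon\in(0,1/3)$. By \eqref{eq:z}, we have $\ell_k\le L(b_k)+\eta+2s$, and $\eta+2s=o(n)$. By Lemma \ref{lem:emp}, with high probability we can take $\psi=(1-\epsilon)\rho$ on $[0,1-\epsilon]$ and $\psi=0$ afterwards, for both signs and all confined sequences. Then $\int_0^1\psi\ge(1-2\epsilon)\rho$. If also $\zeta\le(1-3\epsilon)\rho$, then \eqref{eq:lag} shows that all confined sequences are $\epsilon\rho$-persistent. This happens with probability at least $1-e^{-(1-3\epsilon)\lambda}-o(1)$.

Let $\lambda=\infty$. With high probability, $P_\pm(1/2)\ge s/20$ and $\zeta\le\rho/80$. We can then take $\psi=\rho/20$ on $[0,1/2]$ and $\psi=0$ afterwards. By \eqref{eq:lag}, all confined sequences are $\epsilon\rho$-persistent with $\epsilon=1/80$.

In both cases, $\mu:=\epsilon\rho$ exceeds $16\eta$ for large $n$. Shifting one entry of $g$ by $h_0$ changes its law by at most $h_0/2$ in total variation. Lemma \ref{lem:thin} gives
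\[
\Prob(g\in E_\mu)\le sh_0/2=100n^3\ba/\epsilon\to0.
\]
We conclude with Lemma \ref{lem:escape}, letting $\epsilon\to0$ when $\lambda$ is finite.\qed

\subsection{Proof of Theorem \ref{thm:flat}}\label{sec:flat}
We may assume that $25600n^4\ba<1$. Put $R:=1$, $\theta:=1/(8n)$, and $\mu:=\rho/16$. Then $n\ba\le1/8$ and $\mu>16\eta$.

At least half of the entries of $g$ in $S$ have a common sign, say positive. Thus $P_+(a)\ge\frac s2(1-\theta-a)_+$. For every confined sequence, \eqref{eq:lag} holds with the plus sign and $\psi(b):=\frac\rho2(1-\theta-b)_+$. We have $\int_0^1\psi=\rho(1-\theta)^2/4\ge3\rho/16$. Keeping one term of $P_+$ in \eqref{eq:lag} gives
\[
\ell_k\ge3\rho/16-\theta\ge\mu\qquad\text{whenever }b_k\le1.
\]
So all confined sequences are $\mu$-persistent, and $g$ is recovering unless $g\in E_\mu$. Here $h_0=3200n^3\ba/s$. Shifting one entry by $h_0$ changes its law by at most $h_0/\theta$ in total variation. Lemma \ref{lem:thin} gives $\Prob(g\in E_\mu)\le sh_0/\theta=25600n^4\ba$.\qed

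\appendix
\section{Omitted proofs}
\subsection{Proof of Proposition \ref{prop:general}}\label{app:general}
Choose a set $S$ of size $s=\lfloor cn/(2\log n)\rfloor$ containing the indices of the nonzero rows of $M$. If $i\in S$ and $\pm x_{k,i}>0$, then $\pm v_{k,i}\ge\ell_k-2(p_k^++p_k^-)$. The subgradient entries outside $S$ are as before. Hence Lemma \ref{lem:step}(i)--(iii) holds with $p_k^++p_k^-$ in place of $p_k^\pm$. The proof of Lemma \ref{lem:collapse} then applies with $P_++P_-$ in place of $P_\pm$ and $2s$ in place of $s$. With the same replacements, the estimates in the proof of Theorem \ref{thm:gauss}(a) remain valid, because $2s/n=(c+o(1))/\log n$.\qed

\subsection{Proof of Proposition \ref{prop:large}}\label{app:large}
Let $S=\supp(u)$. With probability $1-s/n$, we have $t:=\max_{i\in S}|g_i|<\|g\|_\infty$. Fix such a $g$ and rescale, so that $x_0=g$ and the signal is $u/\tau$.

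First consider the zero signal, for which Lemma \ref{lem:step}(i)--(iii) holds with an empty support. While $b_k<t$, we have $\ell_k\ge\|g\|_\infty-t$. So there is an index $K$, independent of the chosen subgradients, with $b_K\ge t$. At this index, $\ell_K>0$ and $|x_{K,i}|\le2\ba\ell_K$ for all $i\in S$.

The matrices $G$ in \eqref{eq:subdiff} lie in a compact set, and $\sign$ has a closed graph. Thus, as $\tau\to\infty$, the initial segments $(x_0,\dots,x_K)$ for the signal $u/\tau$ stay bounded and accumulate only at segments for the zero signal. For all large $\tau$, every sequence therefore satisfies $|x_{K,i}|\le3\ba\ell_K$ for $i\in S$.

Apply Lemma \ref{lem:collapse} to the initial point $x_K$ with $\phi\equiv1/2$. For $b\ge6\ba\ell_K$, the left side of \eqref{eq:collapse} vanishes. For smaller $b$, it is at most $6n\ba\ell_K\le0.15\,\ell_K$, while the right side is at least $(1/2-4n\ba)(1-6n\ba)\ell_K\ge0.34\,\ell_K$. Hence $x_K$ is collapsing.\qed

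\subsection{Proof of Lemma \ref{lem:emp}}\label{app:emp}
Let $F_m(t)$ be the fraction of $g_1,\dots,g_m$ that exceed $t$, so that $\Psi_m(a)=\int_a^\infty F_m$. On $\{t:F(t)>0\}$, the ratio $F_m(t)/F(t)$ is a nonnegative right-continuous martingale. It has mean one and variance at most $1/(mF(t))$. By Doob's maximal inequality, $F_m\le\omega F$ everywhere with probability at least $1-1/\omega$. Integration gives (i).

For (ii), put $N:=mF(\beta)>1$ and choose $\beta'>\beta$ with $F(\beta')=F(\beta)/\sqrt N$. Both tails $F$ are log-concave, so $F(\beta'+t)\le F(\beta+t)/\sqrt N$ for $t\ge0$. Thus $\Psi(\beta')\le\Psi(\beta)/\sqrt N$. By the maximal inequality and (i), with probability at least $1-2N^{-1/4}$,
\[
\sup_{t\le\beta'}|F_m(t)/F(t)-1|\le N^{-1/8}\qquad\text{and}\qquad\Psi_m(\beta')\le N^{1/4}\Psi(\beta').
\]
Splitting the integrals at $\beta'$, we obtain for all $a\le\beta$ that
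\[
|\Psi_m(a)-\Psi(a)|\le N^{-1/8}\Psi(a)+N^{1/4}\Psi(\beta')\le2N^{-1/8}\Psi(a).
\]
This proves (ii).\qed

\begin{thebibliography}{CLMW11}
\small
\bibitem[BHS24]{BHS} P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. \emph{Mathematics of Operations Research}, 2024.
\bibitem[BPR22]{BPR} J.~Bolte, E.~Pauwels, and R.~R\'ios-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. \emph{Journal of the European Mathematical Society}, 2022. Theorem numbering as in arXiv:2006.00098 (June 2020).
\bibitem[CLL26]{CLL} Z.~Cai, L.~Lai, and T.~Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062, 2026.
\bibitem[CLMW11]{CLMW} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright. Robust principal component analysis? \emph{Journal of the ACM}, 58(3):1--37, 2011.
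\bibitem[Dan45]{Dan} H.~E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proceedings of the Royal Society of London A}, 183:405--435, 1945.
\bibitem[DDJ25]{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. \emph{Foundations of Computational Mathematics}, 2025.
\bibitem[Erd45]{Erd} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society}, 51:898--902, 1945.
\bibitem[FS20]{FS} S.~Fattahi and S.~Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. \emph{Journal of Machine Learning Research}, 21, 2020.
\bibitem[GLM26]{GLM} P.~Gong, L.~Lai, and J.~Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.
\bibitem[GS24]{GS} J.~Guan and A.~M.-C. So. $\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points. arXiv:2410.05025, 2024.
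\bibitem[JL25]{JL} C.~Josz and L.~Lai. Nonsmooth rank-one symmetric matrix factorization landscape. \emph{Optimization Letters}, 2025.
\bibitem[JOZ+18]{JOZLS} C.~Josz, Y.~Ouyang, R.~Y. Zhang, J.~Lavaei, and S.~Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. \emph{NeurIPS}, 2018.
\bibitem[KK05]{KK} Q.~Ke and T.~Kanade. Robust $L_1$ norm factorization in the presence of outliers and missing data by alternative convex programming. \emph{CVPR}, 2005.
\bibitem[LPP+19]{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176:311--337, 2019.
\bibitem[Li26]{Li} J.~Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
\bibitem[SDVG26]{SDVG} G.~Seraghiti, K.~Dubrulle, A.~Vandaele, and N.~Gillis. Nonnegative matrix factorization in the component-wise L1 norm for sparse data. arXiv:2603.29715, 2026.
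\bibitem[Smi95]{Smi} H.~L. Smith. \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem[Wel78]{Wel} J.~A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 45:73--88, 1978.
\end{thebibliography}
\end{document}
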